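\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb E}\def\R{\mathbb R}\def\Q{\mathcal Q}\def\K{\mathcal K}
\def\A{\mathcal A}\def\C{\mathcal C}\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Cov}{Cov}

\title{Which options should an exchange list?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study jointly the choice of the listed options and that of the make take fees contract. We use the model of Baldacci, Jusselin and Rosenbaum (one market maker, constant Greeks, symmetric exponential order flows), with any number of risk factors and an arbitrarily large inventory limit. We show that options are complements: the value of the optimal contract is supermodular in the listing, and adding an option never increases the widest spread of another. For a fixed number of factors and additive listing costs, an $\eps$-optimal listing can therefore be found in time polynomial in the number of options, the magnitude of the data and $1/\eps$. Prescribing the number of options makes this task NP-hard. For arbitrarily many factors, we construct in polynomially many steps a contract with affine quotes whose long run inventory cost is at most $2+\eps$ times the optimal one, whatever the number of options, their correlations and their liquidity.
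\end{abstract}

\section{Introduction}

An options exchange decides which products to display and how to pay for liquidity on them. Baldacci, Jusselin and Rosenbaum \cite{BJR} treat these decisions one after the other. They select a given number of strikes by quantization of the demand. Then, extending \cite{EMRT}, they compute the optimal contract for a market maker quoting this list. How many strikes to list is left open. Later work on rebates in option markets \cite{CDGR} also takes the list as given.

The two decisions are linked through the market maker's book. A new option brings inventory risk, but it also gives a new way to unwind the risk of the other options. The exchange thus needs to know whether a new listing helps or harms the existing ones, and how to search among exponentially many lists. In this article we answer both questions in the model of \cite{BJR}, allowing for several risk factors and letting the inventory limit tend to infinity. Throughout, the Greeks are constant, buy and sell flows are symmetric, and all intensities decay exponentially at the same rate.

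Our first result is that the favourable effect always prevails, whatever the horizon and the signs of the correlations. The marginal value of an option increases with the list. Its spread is widest at the opening with a flat book, and this widest spread decreases with the list. Consequently there is a unique largest list meeting given spread requirements, and it is found by successive eliminations. For a fixed number of factors, the joint design problem with additive listing costs can be solved to any additive accuracy $\eps$ in time polynomial in $1/\eps$ and the data. This covers the regret criterion of \cite{BJR} on hierarchical strike grids. With a prescribed number of options the problem is NP-hard, already for one factor.

Our second result concerns books with many risk factors, where the Hamilton--Jacobi--Bellman equation cannot be solved on a grid. This is a central difficulty in the literature stemming from \cite{AS,GLFT}. The usual remedies are to keep few factors \cite{BBG,BJR} or to replace the Hamiltonian by a quadratic function, which yields affine quotes \cite{G,BEGV}. The latter approximation is perturbative, and it can overestimate the cost of inventory risk by an arbitrary factor for rarely traded options. We show that a convex program gives the long run cost within a factor $2$, and that suitably reweighted affine quotes are optimal for this cost within a factor $2+\eps$. We know of no earlier guarantee for this problem that is uniform in both dimension and liquidity.

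Several tools come from statistical mechanics. We represent the value function as Edwards and Lenard \cite{EL} did for the one-dimensional Coulomb gas. We then apply Ginibre's duplication argument \cite{Gi}, which was used for charge symmetric gases by Fr\"ohlich and Park \cite{FP}. Inequality \eqref{RSD} is the analogue of an inequality of Regev and Stephens-Davidowitz \cite{RS} for Gaussian sums on lattices. Our reweighting is akin to the self-consistent Gaussian approximation of the sine-Gordon model, see for instance \cite{Co}. What we add to the latter is a matching bound in the opposite direction, valid in every dimension.

Section \ref{market} presents the model. Section \ref{selection} deals with the selection of the options and Section \ref{many} with contracts for many risk factors. The longer proofs are in the Appendix.

\section{The market and the contracts}\label{market}

\subsection{The market}

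We fix a horizon $T$ and a set $\K$ of $n$ candidate options with prices
\[
dC^k_t=\sigma\Delta_k\cdot dW_t,\qquad \Delta_k\in\R^d\setminus\{0\},
\]
where $W$ is a $d$-dimensional Brownian motion. The case $d=1$ is that of \cite{BJR}, while $d=n$ allows for any covariance matrix.

The exchange lists a subset $S\subset\K$. For $k\in S$ the market maker bids $C^k-\delta^{k,+}$ and asks $C^k+\delta^{k,-}$, where the $\delta^{k,\pm}$ are bounded predictable processes. His purchases and sales are counted by $N^{k,+}$ and $N^{k,-}$, and his aggregated inventory is
\[
\Q_t=\sum_{k\in S}\Delta_k(N^{k,+}_t-N^{k,-}_t).
\]
Under the probability induced by the quotes, $N^{k,\pm}$ has intensity
\[
\chi^{k,\pm}(\Q_{t-})\lambda_k(\delta^{k,\pm}_t),\qquad \lambda_k(\delta)=A_ke^{-\beta(\delta+f_k)}.
\]
Here $A_k,\beta>0$ and $f_k$ is the take fee. The \emph{risk limit} $\chi$ is a family of $\{0,1\}$-valued functions for which the set of reachable inventories is bounded. It is fixed in \cite{BJR}. We let the exchange choose it, which amounts to sending it to infinity.

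\subsection{The optimal contract for a given listing}

The market maker and the exchange have exponential utilities with risk aversions $\gamma$ and $\eta$. The market maker earns $\sum_{k,\pm}\int_0^T\delta^{k,\pm}dN^{k,\pm}+\int_0^T\sigma\Q\cdot dW+\xi$, where $\xi$ is paid by the exchange. Let $\delta_0=\gamma^{-1}\log(1+\gamma/\beta)$. Following the representation of contracts in \cite{EMRT,BJR}, we call \emph{contract} a risk limit together with a payment
\begin{equation}\label{contract}
\xi=Y_0+\sum_{k,\pm}\int_0^TZ^{k,\pm}dN^{k,\pm}+\int_0^T\sigma Z^W\!\cdot dW+\int_0^T\Big(\frac{\gamma\sigma^2}2|Z^W+\Q|^2-H\Big)dt,
\end{equation}
where $Z$ is bounded and predictable and $H=(\beta+\gamma)^{-1}\sum_{k,\pm}\chi^{k,\pm}\lambda_k(\delta_0-Z^{k,\pm})$. The market maker's best response is $\delta^{k,\pm}=\delta_0-Z^{k,\pm}$, with utility $-e^{-\gamma Y_0}$. Thus $Y_0$ is set by his reservation utility. The exchange receives
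\[
\sum_{k,\pm}\int_0^T\big(v_k-\omega(\delta^{k,\pm}_t-\bar\delta_k)\big)dN^{k,\pm}_t-\xi ,
\]
where $v_k$ is the weight of a trade on option $k$, $\bar\delta_k$ is a target and $\omega\in[0,1)$. The \emph{value} of a contract is the certainty equivalent of this amount, before payment of $Y_0$.

Set $\theta=\beta/(1-\omega)$ and $r_k=v_k+\omega\bar\delta_k-\delta_0$. Let $h_*>0$ be the maximum of the function $y\mapsto e^{-\theta y}\big(\frac1{\beta+\gamma}+\frac{1-e^{-\eta y}}\eta\big)$, attained at $y_*$. Define
\[
c_k=\theta h_*A_ke^{\theta r_k-\beta f_k},\qquad
\kappa=\frac{\theta\sigma^2\gamma\eta}{2(\gamma+\eta)},\qquad
\delta^0_k=\frac{y_*-r_k}{1-\omega},\qquad a=a(S)=2\sum_{k\in S}c_k .
\]
We call $c_k$ the \emph{activity} of option $k$. The contract \emph{generated} by a positive function $\Psi$ is the one with $Z^W_t=-\frac\gamma{\gamma+\eta}\Q_{t-}$ that induces the quotes
\begin{equation}\label{quotes}
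\delta^{k,\pm}_t=\delta^0_k+\frac1\beta\log\frac{\Psi(T-t,\Q_{t-})}{\Psi(T-t,\Q_{t-}\pm\Delta_k)} .
\end{equation}
Let $P$ be a compound Poisson process making each jump $\pm\Delta_k$, $k\in S$, at rate $c_k$. The function
\begin{equation}\label{U}
U(\tau,x)=U_S(\tau,x)=e^{a\tau}\,\E\exp\Big(-\kappa\int_0^\tau|x+P_s|^2ds\Big)
\end{equation}
lies between $e^{-\kappa|x|^2\tau}$ and $e^{a\tau}$, and it solves
\begin{equation}\label{PDE}
\partial_\tau U=-\kappa|x|^2U+\sum_{k\in S,\pm}c_kU(\tau,x\pm\Delta_k),\qquad U(0,\cdot)=1 .
\end{equation}
Let $U^{\bar q}$ be defined as in \eqref{U}, with $x+P$ killed when it leaves the closed ball of radius $\bar q$. The next statement is essentially the main theorem of \cite{BJR}, written for $d$ factors.

\begin{proposition}\label{base}
If a trade is allowed exactly when it keeps $|\Q|\le\bar q$, the contract generated by $U^{\bar q}$ is optimal. As $\bar q\to\infty$ we have $U^{\bar q}\uparrow U$. The supremum of the values of all contracts is $F(S)/\theta$, where $F(S)=\log U_S(T,0)$.
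\end{proposition}

By \emph{optimal quotes} we mean the limiting ones, given by \eqref{quotes} with $\Psi=U$. Equation \eqref{PDE} also governs the multi-asset Avellaneda--Stoikov problem without an exchange, for unit sizes and the same intensities. Our results on $U$ therefore apply to that problem too.

\section{Selection of the listed options}\label{selection}

\subsection{Does a new option help the existing ones?}

The optimal spread of option $k\in S$ at time $t$ and inventory $x$ is
\[
s^S_k(t,x)=2\delta^0_k+\frac1\beta\log\frac{U_S(T-t,x)^2}{U_S(T-t,x+\Delta_k)\,U_S(T-t,x-\Delta_k)} .
\]

\begin{theorem}\label{compl}
The following holds for all $d$, $T$, Greeks and activities.
\begin{enumerate}
\item[(i)] $F(S\cup S')+F(S\cap S')\ge F(S)+F(S')$. The inequality is strict if $\Delta_k\cdot\Delta_l\neq0$ for some $k\in S\setminus S'$ and $l\in S'\setminus S$.
\item[(ii)] $s^S_k(t,x)\le s^S_k(t,0)\le s^S_k(0,0)$ for all $t\in[0,T]$ and $x\in\R^d$.
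\item[(iii)] $s^S_k(t,0)$ is nonincreasing in $S\ni k$, and in each $A_l$ and each $v_l$.
\end{enumerate}
\end{theorem}

For calls in the one-factor model all deltas are positive, so any two of them are strict complements. By (ii) and (iii), stronger incentives on an at the money option cannot worsen the widest spread of any far from the money option.

The proof also yields the long run behavior, which we need below.

\begin{lemma}\label{long}
The limit $\Lambda(S)=\lim_{T\to\infty}F(S)/T$ exists, and
\[
0\le F(S)-T\Lambda(S)\le3+\tfrac d2\log(2aT+4d).
\]
At every reachable inventory the optimal quotes have finite limits as $T\to\infty$.
\end{lemma}

\subsection{How many options can be kept liquid?}

Suppose that the exchange wants the spread of option $k$, if listed, never to exceed a level $\bar s_k$. Call $S$ \emph{liquid} if $\sup_{t,x}s^S_k(t,x)\le\bar s_k$ for all $k\in S$.

\begin{corollary}
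There is a liquid listing containing all the others. It is obtained by starting from $S=\K$ and repeatedly deleting every $k$ such that $s^S_k(0,0)>\bar s_k$. This requires at most $n$ resolutions of \eqref{PDE}.
\end{corollary}

\begin{proof}
The final set is liquid by Theorem \ref{compl}(ii). If a liquid $S'$ is contained in the current set $S$, then $s^S_k(0,0)\le s^{S'}_k(0,0)\le\bar s_k$ for $k\in S'$. So no element of $S'$ is ever deleted.
\end{proof}

The market takers' regret in \cite{BJR} is $\E[\rho(\operatorname{dist}(K,S))]$, where $K$ is the desired strike, $\rho$ is increasing and $S$ is viewed as a set of strikes. It decreases with $S$. Hence the largest liquid listing minimizes it among liquid listings, for every demand law and every $\rho$. The number of strikes is now an output of the model.

\subsection{Solving the joint problem}

We now give option $k$ a listing cost $\ell_k\in\R$, in units of $1/\theta$, and write $\ell(S)=\sum_{k\in S}\ell_k$. We allow \emph{listing rules} of the forms ``$k$ is compulsory'' and ``$k$ is listed only if $l$ is''. By Proposition \ref{base}, optimizing over listings and contracts means solving
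\begin{equation}\label{joint}
\max\{F(S)-\ell(S):\ S\text{ obeys the rules}\}.
\end{equation}
This includes the regret on hierarchical grids. For each maturity, make the two extreme strikes compulsory, arrange the others in a binary search tree, and list a strike only if its parent is listed. Successive halving of the strike interval is an example. When the strikes of $S$ are inserted in order of depth, the two neighbors of $k$ at its insertion do not depend on $S$. Neither does the resulting drop in regret. So the regret is a constant plus a sum over $k\in S$, and it can be absorbed in $\ell$.

\begin{theorem}\label{algo}
Assume that $T$, $\kappa$ and the $c_k,\ell_k,\Delta_k$ are rational and bounded in norm by $M\ge1$, and let $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] For fixed $d$, a listing within $\eps$ of the maximum in \eqref{joint} can be computed in time polynomial in $n$, $M$, $1/\eps$ and the length of the input.
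\item[(ii)] Unless $\mathrm P=\mathrm{NP}$, there is no such algorithm when the cardinality of $S$ is prescribed. This holds even for $d=1$, deltas in $(0,1)$, no costs and no rules.
\end{enumerate}
\end{theorem}

\section{Incentive policy with many risk factors}\label{many}

\subsection{Affine contracts}

Without inventory risk, that is for $\kappa=0$, we would have $F(S)=aT$. We therefore call
\[
\C(S)=a(S)-\Lambda(S)\in[0,a(S)]
\]
the optimal long run \emph{inventory cost}. For $m,y\in[0,1]^S$, let
\[
\Gamma(m)=\sum_{k\in S}c_km_k\Delta_k\Delta_k^\top,\qquad R(y)=\sqrt\kappa\,\Tr\Gamma(y^2)^{1/2},
\]
where $y^2=(y_k^2)_k$. The function $R$ is convex, since it is the nuclear norm of the matrix with columns $\sqrt{\kappa c_k}\,y_k\Delta_k$. Consider the convex program
\[
J(S)=\min_{y\in[0,1]^S}\Big\{R(y)+\sum_{k\in S}c_k\psi(y_k)\Big\},\qquad
\psi(y)=\begin{cases}\frac32-2y,&y\le\frac12,\\ 2(1-y)^2,&y\ge\frac12.\end{cases}
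\]
Let $\A\subset S$, and let $G$ be a symmetric matrix that is positive definite on the span of $(\Delta_k)_{k\in\A}$ and vanishes on its orthogonal complement. The \emph{affine contract} $(\A,G)$ is generated by $e^{-x^\top Gx/2}$. It suspends trading outside $\A$, and on $\A$ it induces the quotes
\[
\delta^{k,\pm}_t=\delta^0_k+\frac1\beta\Big(\frac12\Delta_k^\top G\Delta_k\pm\Delta_k^\top G\Q_{t-}\Big).
\]
A trade on $\A$ is allowed when it keeps $\Q^\top G\Q\le\bar q^2$. The statements below hold for all $\bar q$ above a threshold that does not depend on $T$.

Given $\eps\in(0,1]$, we set $\zeta=\eps/10$ and compute $(\A,G)$ as follows, starting from $m=\mathbf1$. Negative powers of a matrix are taken on its range.
\begin{enumerate}
\item Set $G(m)=\sqrt{(1+\zeta)\kappa}\;\Gamma(m)^{-1/2}$.
\item Set $m'_k=\exp(-\frac12\Delta_k^\top G(m)\Delta_k)$ if $m_k>0$ and this number is at least $\zeta^2$. Otherwise set $m'_k=0$.
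\item If $m'\ge m/(1+\zeta)$, return $\A=\{k:m_k>0\}$ and $G=G(m)$. Otherwise repeat with $m'$ in place of $m$.
\end{enumerate}

\begin{theorem}\label{affine}
The following holds for all $d$, $S$, Greeks and activities.
\begin{enumerate}
\item[(i)] $J(S)\le\C(S)\le2J(S)$.
\item[(ii)] The algorithm stops after $O(n\eps^{-1}\log(2/\eps))$ iterations. For every $T$, the value of the resulting affine contract is at least
\[
\frac T\theta\big(a-(2+\eps)J(S)\big)\ \ge\ \frac T\theta\big(a-(2+\eps)\C(S)\big).
\]
\item[(iii)] Let $G_0=\sqrt\kappa\,\Gamma(\mathbf1)^{-1/2}$ and $b=\max_{k\in S}\Delta_k^\top G_0\Delta_k$. If $b\le1$, the affine contract $(S,(1+b/2)G_0)$ has value at least $\frac T\theta\big(a-(1+b)\C(S)\big)$.
\end{enumerate}
\end{theorem}

The matrix $G_0$ is the one given in the long run by the quadratic approximation of \cite{G,BEGV}. Part (iii) justifies this approximation for liquid books, with an error that does not grow with the dimension. The cost it predicts is $R(\mathbf1)$. For a single option this equals $\sqrt{\kappa c_k}|\Delta_k|$, whereas $\C\le2c_k$, so the prediction fails when $c_k$ is small. Parts (i) and (ii) need no liquidity assumption.

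\subsection{Back to the selection of the options}

Theorem \ref{affine} gives approximate solutions in cases not covered by Theorem \ref{algo}(i). Listing costs are now expressed per unit of time.

\begin{corollary}\label{approx}
Each of the following can be computed with a number of operations polynomial in $n,d,M$ and $1/\eps$, counting a matrix square root as one operation.
\begin{enumerate}
\item[(i)] For any $d$, a listing $\hat S$ obeying the rules and an affine contract on $\hat S$ of value at least $\mu T/\theta$, where
\[
\mu-\ell(\hat S)\ge\max_{S\text{ obeying the rules}}\{a(S)-(2+\eps)\C(S)-\ell(S)\}-\eps .
\]
\item[(ii)] For $d=1$ and no rules, a listing $\hat S$ of prescribed size $n_0$ such that
\[
\Lambda(\hat S)-\ell(\hat S)\ge\max_{\#S=n_0}\{a(S)-2\C(S)-\ell(S)\}-\eps .
\]
Here the options may be ordered by strike, with $c_k$ and $\ell_k$ depending on the two listed neighbors of $k$.
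\end{enumerate}
\end{corollary}

The dependence allowed in (ii) covers the case where each market taker goes to the nearest listed strike, so that a new strike takes order flow from its neighbors.

\subsection{Conclusion}

When each option has its own order flow, inventory risk makes options complements. An exchange can then optimize its list together with its contract, provided it puts a price on listings rather than fixing their number. With many risk factors, affine incentives multiply the long run inventory cost by at most $2+\eps$. Our proofs rely on constant Greeks, symmetric flows and a common $\beta$. We do not claim complementarity without these assumptions, under a fixed inventory limit, or when order flow migrates between strikes.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{base}}

Integrands and intensities are bounded, so the local martingales below are martingales. Let $\bar Y_t$ be the market maker's earnings up to $t$, including the accrued part of \eqref{contract}. The drift of $-e^{-\gamma\bar Y}$ is
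\[
\gamma e^{-\gamma\bar Y}\Big(\sum_{k,\pm}\chi^{k,\pm}\lambda_k(\delta^{k,\pm})\frac{1-e^{-\gamma(Z^{k,\pm}+\delta^{k,\pm})}}\gamma-H\Big).
\]
It is nonpositive and vanishes for $\delta=\delta_0-Z$. This gives the stated best response and utility.

\begin{lemma}\label{verif}
Fix a risk limit. Let $\Psi>0$ be $C^1$ in $\tau$, with $\Psi$, $1/\Psi$ and $\partial_\tau\Psi$ bounded for $\tau\le T$ and reachable $x$. For such $(\tau,x)$, set
\[
\mathcal D\Psi=-\partial_\tau\Psi-\kappa|x|^2\Psi+\sum_{k,\pm}\chi^{k,\pm}(x)c_k\Psi(\tau,x\pm\Delta_k).
\]
If $\mathcal D\Psi\le0$ and $\Psi(0,\cdot)\ge1$, every contract with this risk limit has value at most $\theta^{-1}\log\Psi(T,0)$. If $\mathcal D\Psi\ge0$ and $\Psi(0,\cdot)\le1$, the contract generated by $\Psi$ has value at least $\theta^{-1}\log\Psi(T,0)$.
\end{lemma}

\begin{proof}
Let $\Pi_t$ be the gain of the exchange up to $t$, excluding $Y_0$, and let $w(t,x)=\theta^{-1}\log\Psi(T-t,x)$. At a trade $(k,\pm)$, the process $\Pi_t+w(t,\Q_t)$ jumps by
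\[
y^{k,\pm}=r_k+(1-\omega)\delta^{k,\pm}+w(t,x\pm\Delta_k)-w(t,x),\qquad x=\Q_{t-}.
\]
The drift of $-e^{-\eta(\Pi+w)}$ is therefore $\eta e^{-\eta(\Pi+w)}$ times
\[
\partial_tw-\frac{\sigma^2}2\big(\gamma|Z^W+x|^2+\eta|Z^W|^2\big)+\sum_{k,\pm}\chi^{k,\pm}\lambda_k(\delta^{k,\pm})\Big(\frac1{\beta+\gamma}+\frac{1-e^{-\eta y^{k,\pm}}}\eta\Big).
\]
We have $\lambda_k(\delta^{k,\pm})=A_ke^{\theta r_k-\beta f_k}e^{-\theta y^{k,\pm}}\Psi(x\pm\Delta_k)/\Psi(x)$. So the maximum of this expression over $(Z^W,\delta)$ is $\mathcal D\Psi/(\theta\Psi)$, and it is attained by the contract generated by $\Psi$. Taking expectations gives both claims.
\end{proof}

For every risk limit, $\mathcal DU\le0$ by \eqref{PDE}. For the ball of radius $\bar q$, $\mathcal DU^{\bar q}=0$. Finally $U^{\bar q}\uparrow U$ by monotone convergence. The proposition follows.

\subsection{Proof of Theorem \ref{compl}}

We regard $U$ as a function of $c\in[0,\infty)^\K$, with $c_k=0$ for unlisted options.

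\medskip\noindent\textbf{Step 1: A Brownian representation.}
Let $X$ be a Brownian motion in $\R^d$, started at $0$, with covariance $2\kappa tI$ and independent of $P$. Let $V(z)=2\sum_kc_k\cos(\Delta_k\cdot z)$. Given $P$, the variable
\[
\int_0^\tau(x+P_{\tau-s})\cdot dX_s=x\cdot X_\tau+\sum_{s\le\tau}(P_s-P_{s-})\cdot X_{\tau-s}
\]
is centered Gaussian with variance $2\kappa\int_0^\tau|x+P_s|^2ds$. We compute the expectation of its complex exponential first given $P$, and then given $X$ by the exponential formula for Poisson processes. This yields
\begin{equation}\label{rep}
U(\tau,x)=\E\Big[\cos(x\cdot X_\tau)\,e^{\int_0^\tau V(X_s)ds}\Big].
\end{equation}
The same computation with $x=0$ and $z+X$ on the right-hand side gives
\begin{equation}\label{shift}
\E\,e^{\int_0^\tau V(z+X_s)ds}=e^{a\tau}\E\Big[\cos(z\cdot P_\tau)e^{-\kappa\int_0^\tau|P_s|^2ds}\Big]\le U(\tau,0).
\end{equation}

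\medskip\noindent\textbf{Step 2: Duplication.}
Fix $j\ge0$ and $s_0\in(0,\tau]$, and let $\varpi(X)=\exp(\int_0^\tau V(X_s)ds-j|X_{s_0}|^2)$ and $\mathcal Z=\E\varpi(X)$. We write $\langle\cdot\rangle$ and $\Cov$ for the expectation and covariance under the density $\varpi/\mathcal Z$.

If $X'$ is an independent copy of $X$, then $X^\pm=(X\pm X')/2$ are independent and identically distributed, and $\varpi(X)\varpi(X')$ equals
\[
e^{-2j|X^+_{s_0}|^2}e^{-2j|X^-_{s_0}|^2}\exp\Big(4\sum_kc_k\int_0^\tau\cos(\Delta_k\cdot X^+_s)\cos(\Delta_k\cdot X^-_s)ds\Big).
\]
Consider the symmetric bilinear form $[f,g]=\E[f(X^+)g(X^-)\varpi(X)\varpi(X')]$. Expanding the last exponential writes $[f,f]$ as a sum of integrals of squares, with nonnegative weights. Hence the form is positive semidefinite.

Let $L,L'$ be functionals of the type $X\mapsto z\cdot X_s$. We have
\[
\cos L(X)-\cos L(X')=-2\sin L(X^+)\sin L(X^-),\quad L(X)^2-L(X')^2=4L(X^+)L(X^-).
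\]
Since $2\mathcal Z^2\Cov(f,g)=\E[(f(X)-f(X'))(g(X)-g(X'))\varpi(X)\varpi(X')]$, we get
\begin{align}
\Cov(\cos L,\cos L')&=2\mathcal Z^{-2}[\sin L\sin L',\sin L\sin L']\ge0,\label{G1}\\
\Cov(\cos L,L'^2)&=-4\mathcal Z^{-2}[L'\sin L,L'\sin L]\le0.\label{G2}
\end{align}
From now on $j=0$ unless stated otherwise. The first term in the expansion of the bracket in \eqref{G1} is then $(\E[\sin L(X^+)\sin L'(X^+)])^2$. It is positive whenever the Gaussian variables $L(X)$ and $L'(X)$ are correlated.

\medskip\noindent\textbf{Step 3: Proof of (i) and (iii).}
By \eqref{rep} and \eqref{G1},
\[
\partial_{c_k}\partial_{c_l}\log U(T,0)=4\int_0^T\!\!\int_0^T\Cov\big(\cos(\Delta_k\cdot X_s),\cos(\Delta_l\cdot X_{s'})\big)ds\,ds'\ge0,
\]
with strict inequality if $\Delta_k\cdot\Delta_l\ne0$. In the listing $S\cup S'$, multiply the activities on $S\setminus S'$ by $\alpha$ and those on $S'\setminus S$ by $\alpha'$. Integrating $\partial_\alpha\partial_{\alpha'}\log U(T,0)$ over $[0,1]^2$ gives (i).

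Next let $u(\tau,x)=U(\tau,x)/U(\tau,0)=\langle\cos(x\cdot X_\tau)\rangle\in(0,1]$. By \eqref{G1} it is nondecreasing in every $c_l$. We have $s^S_k(t,0)=2\delta^0_k-\frac2\beta\log u(T-t,\Delta_k)$. Raising $A_l$ or $v_l$ increases $c_l$ and does not increase $\delta^0_k$. This proves (iii).

\medskip\noindent\textbf{Step 4: Proof of (ii).}
Put $e_z(X)=\cos(z\cdot X_\tau)$. Then
\[
2e_{x+y}(X^+)e_{x-y}(X^-)=\cos(x\cdot X_\tau+y\cdot X'_\tau)+\cos(y\cdot X_\tau+x\cdot X'_\tau).
\]
As $\varpi$ is even, $[e_{x+y},e_{x-y}]=U(\tau,x)U(\tau,y)$. In particular $[e_z,e_z]=U(\tau,z)U(\tau,0)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{RSD}
U(\tau,x)^2U(\tau,y)^2\le U(\tau,x+y)U(\tau,x-y)U(\tau,0)^2 .
\end{equation}
For $y=\Delta_k$ this is the first inequality of (ii).

For the second we show that $u(\tau,x)\le u(\tau-s_0,x)$. By \eqref{G2}, $\langle e_x\rangle$ is nondecreasing in $j$, and it equals $u(\tau,x)$ at $j=0$. By the Markov property, it is the average, under the weighted law of $X_{s_0}$, of the bounded continuous function
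\[
z\mapsto\frac{\E\big[\cos(x\cdot(z+X_{\tau-s_0}))e^{\int_0^{\tau-s_0}V(z+X_s)ds}\big]}{\E\big[e^{\int_0^{\tau-s_0}V(z+X_s)ds}\big]} .
\]
Since $V$ is bounded, that law tends to the Dirac mass at $0$ as $j\to\infty$. So $\langle e_x\rangle$ tends to $u(\tau-s_0,x)$.

\subsection{Proof of Lemma \ref{long}}

We have just seen that $u(\tau,x)$ decreases in $\tau$, to a limit $u(x)\in[0,1]$. By \eqref{PDE}, $\partial_\tau\log U(\tau,0)=2\sum_kc_ku(\tau,\Delta_k)$ converges, so $\Lambda$ exists. Again by \eqref{PDE}, $\partial_\tau u(\tau,x)$ converges. Its limit must be $0$, which means that
\begin{equation}\label{eigen}
(\Lambda+\kappa|x|^2)u(x)=\sum_{k,\pm}c_ku(x\pm\Delta_k),\qquad u(0)=1 .
\end{equation}
If $u$ vanishes at a point, it vanishes at its neighbors. Hence $u>0$ on the group generated by the $\Delta_k$, and the quotes converge.

Let $\mathcal H=\kappa\nabla^2+V$ on $L^2(\R^d)$, and let $\Lambda'\ge-a$ be the top of its spectrum. By Feynman--Kac and \eqref{shift}, the rows of the symmetric positive kernel of $e^{\tau\mathcal H}$ integrate to at most $U(\tau,0)$. Schur's test gives $e^{\Lambda'\tau}\le U(\tau,0)$.

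Conversely, let $B$ be the centered ball of radius $r$, where $r^2=8\kappa\tau(a\tau+2d)$. We have $\mathbb P(X_\tau\notin B)\le2^{d/2}e^{-a\tau-2d}$. So this event contributes at most $1/2\le U(\tau,0)/2$ to \eqref{rep} at $x=0$. For $s=\tau/(1+a\tau)$, a row of the kernel of $e^{s\mathcal H}$ has $L^2$ norm at most $e^{as}(8\pi\kappa s)^{-d/4}$. Therefore
\[
U(\tau,0)\le2(e^{\tau\mathcal H}\mathbf1_B)(0)\le2e^{as}(8\pi\kappa s)^{-d/4}e^{\Lambda'(\tau-s)}(2r)^{d/2}\le e^3(2a\tau+4d)^{d/2}e^{\Lambda'\tau}.
\]
Thus $\Lambda'=\Lambda$ and the lemma is proved. We record that
\begin{equation}\label{rayleigh}
\C(S)=\inf\Big\{\int_{\R^d}\kappa|\nabla\phi|^2+(a-V)\phi^2:\ \phi\in H^1(\R^d),\ \|\phi\|_2=1\Big\}.
\end{equation}

\subsection{Proof of Theorem \ref{algo}}

\noindent\textbf{Step 1: Evaluating $F(S)$ to accuracy $\eps'$.}
By \eqref{G2}, $\langle|X_s|^2\rangle$ is nonincreasing in $c$, hence at most $2\kappa ds$. Therefore
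\[
|\nabla_{\Delta_k}\log U(T,0)|\le2c_kT\sqrt{2\kappa dT}
\]
for all values of the Greeks. At the price of an error $\eps'/3$, we may thus round each $\Delta_k$ to a grid $h\mathbb Z^d$ with $1/h$ polynomially bounded.

Now kill $P$ outside the ball of radius $p\max_k|\Delta_k|$. This lowers $U(T,0)$ by at most $\sum_{i>p}(aT)^i/i!$ and leaves it at least equal to $1$. So some $p=O(1+aT+\log(1/\eps'))$ gives an error $\eps'/3$ on the logarithm. The killed quantity is an entry of $e^{T\mathsf A}\mathbf1$, where the matrix $\mathsf A$ has polynomial size and norm because $d$ is fixed. Its Taylor series gives the required accuracy in polynomial time.

\medskip\noindent\textbf{Step 2: Proof of (i).}
Let $f(S)$ be $\ell(S)-F(S)$ plus $a(\K)T+nM+2$ times the number of violated rules. The functions $\mathbf1_{k\notin S}$ and $\mathbf1_{k\in S,\,l\notin S}$ are submodular, so $f$ is submodular by Theorem \ref{compl}. Every $\eps$-minimizer of $f$ obeys the rules.

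We use the following facts from \cite{Lo}. The Lov\'asz extension $\hat f$ of a submodular $f$ is convex on $[0,1]^n$ and has the same minimum as $f$. Sorting the coordinates of a point $z$ defines a chain of $n+1$ sets. The number $\hat f(z)$ is a convex combination of the values of $f$ on this chain, and the increments of $f$ along the chain form a subgradient at $z$.

Run projected subgradient descent with the approximate values from Step 1. The computed subgradients are polynomially bounded and have $\ell^1$ error at most $2n\eps'$. After polynomially many iterations, the average of $\hat f$ over the iterates is therefore at most $\min f+\eps/2+2n\eps'$. Return the evaluated set with the smallest computed value. For $\eps'=\eps/(4n+4)$ it is an $\eps$-minimizer.

\medskip\noindent\textbf{Step 3: Proof of (ii).}
We reduce from the problem of deciding whether a graph on $\{1,\dots,p\}$ has a clique of size $r$. We may assume that it has at least $r$ vertices and $\binom r2$ edges. Let $b_i=i+(2p+1)i^2\le4p^3$. The sum $b_i+b_j$ determines $i+j$ and $i^2+j^2$, hence $\{i,j\}$.

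Take an integer $B>8p^3$. Create an option with delta $B+b_i$ for each vertex $i$, and one with delta $2B+b_i+b_j$ for each edge $ij$. One delta is the sum of two deltas exactly when they correspond to an edge and its endpoints. Set $\kappa=1$ and $c_k=\nu\Delta_k$ with $\nu$ small, and prescribe $\#S=n_0=r+\binom r2$. Let $e(S)$ count the edges of $S$ whose endpoints are both in $S$. Some $S$ has $e(S)\ge\binom r2$ if and only if there is an $r$-clique.

Put $c(\pm\Delta_k)=c_k$ for $k\in S$, and $c=0$ elsewhere on $\mathbb Z$. By \eqref{eigen}, $\Lambda=\sum_xc(x)u(x)$ and
\[
u(x)=\frac{c(x)+\sum_{y\ne0}c(x-y)u(y)}{x^2+\Lambda},\qquad x\in\mathbb Z\setminus\{0\}.
\]
Since $u\le1$, we get $u(x)\le a$ for $x\neq0$, and so $\Lambda\le a^2$. Substituting twice, for $a\le1$,
\[
\Lambda=\sum_{x\ne0}\frac{c(x)^2}{x^2}+\sum_{x,y\ne0}\frac{c(x)c(x-y)c(y)}{x^2y^2}+O(a^4),
\]
with an absolute constant. The first sum equals $2n_0\nu^2$. In the second, each edge counted by $e(S)$ gives twelve terms $\nu^3|x-y|/|xy|$. Up to a factor $1+O(p^3/B)$, eight of them equal $\nu^3/(2B)$ and four equal $2\nu^3/B$. As $a\le6n\nu B$,
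\[
\Lambda(S)=2n_0\nu^2+\frac{12\nu^3}B\Big(e(S)+O(p^5/B)+O(\nu n^4B^5)\Big).
\]
Choose $B$, then $1/\nu$, then $T$ polynomially large in $p$. By Lemma \ref{long}, $e(S)>e(S')$ then implies $F(S)>F(S')+1$. So a listing within $1$ of the optimum maximizes $e$. Finally, dividing the deltas by $3B$ and multiplying $\kappa$ by $9B^2$ puts the deltas in $(0,1)$ and leaves $F$ unchanged.

\subsection{Proof of Theorem \ref{affine}}

We first establish a lower bound on the inventory cost.

\begin{lemma}\label{lower}
Let $O$ be a matrix of operator norm at most $1$, with columns $o_k\in\R^d$, $k\in S$. If $b_k:=\sqrt{\kappa/c_k}\;o_k\cdot\Delta_k$ lies in $[0,2]$ for all $k$, then $\C(S)\ge\sum_kc_k(b_k-b_k^2/8)$.
\end{lemma}

\begin{proof}
For $b\in[0,2]$ let $p=1-b/8\in[\frac34,1]$. For $\vartheta\in\R$ let $w=1-\cos\vartheta$, $D=1-w/6$ and $h_b(\vartheta)=p\sin\vartheta/D$. Then $h_b'=p(1-5w/6)/D^2$ and $h_b^2=p^2w(2-w)/D^2$. Expanding with $b=8(1-p)$ gives
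\begin{equation}\label{ident}
bh_b'-h_b^2+2w-bp=\frac w{D^2}\Big(2\big(1-p-\tfrac w6\big)^2+\frac{p(11p-8)}9\,w\Big)\ge0 .
\end{equation}
Consider the vector field $\Xi(z)=\sum_k\sqrt{c_k}\,h_{b_k}(\Delta_k\cdot z)\,o_k$. It satisfies $\sqrt\kappa\operatorname{div}\Xi=\sum_kc_kb_kh_{b_k}'$, and $|\Xi|^2\le\sum_kc_kh_{b_k}^2$ because $\|O\|\le1$. Integrating by parts in $\int|\sqrt\kappa\nabla\phi+\Xi\phi|^2\ge0$ yields
\[
\int\kappa|\nabla\phi|^2\ge\int\sum_kc_k\big(b_kh'_{b_k}-h_{b_k}^2\big)(\Delta_k\cdot z)\,\phi(z)^2dz .
\]
As $a-V=\sum_k2c_k(1-\cos(\Delta_k\cdot z))$, the claim follows from \eqref{ident} and \eqref{rayleigh}.
\end{proof}

Next we give a criterion for the performance of an affine contract.

\begin{lemma}\label{upper}
Given $(\A,G)$, let $m'_k=\mathbf1_{k\in\A}\,e^{-\Delta_k^\top G\Delta_k/2}$ and $\mu=2\sum_kc_km'_k$. Suppose that $x^\top G\Gamma(m')Gx\ge\kappa|x|^2$ on the span $\mathcal V$ of $(\Delta_k)_{k\in\A}$. Then the affine contract has value at least $\mu T/\theta$.
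\end{lemma}

\begin{proof}
The case $\A=\emptyset$ is trivial. Otherwise we apply Lemma \ref{verif} to $\Psi=\exp(\mu\tau-x^\top Gx/2)$, which generates the contract. For $x\in\mathcal V$,
\[
\sum_{k\in\A,\pm}c_k\frac{\Psi(\tau,x\pm\Delta_k)}{\Psi(\tau,x)}=2\sum_kc_km'_k\cosh(\Delta_k^\top Gx)\ge\mu+x^\top G\Gamma(m')Gx\ge\mu+\kappa|x|^2 .
\]
So $\mathcal D\Psi\ge0$ wherever no trade on $\A$ is refused.

Write $|x|_G^2=x^\top Gx$. If such a trade is refused at $x$, then $|x|_G\ge\bar q-\max_{k\in\A}|\Delta_k|_G$. Since the $\Delta_k$ span $\mathcal V$, there is $\alpha>0$, independent of $x$, such that $\mp\Delta_k^\top Gx\ge\alpha|x|_G$ for some $k\in\A$ and some sign. For large $\bar q$ this trade reduces $|x|_G$, so it is allowed. Its term alone is at least $c_km'_ke^{\alpha|x|_G}$, which exceeds $\mu+\kappa|x|^2$ for large $\bar q$.
\end{proof}

\noindent\textbf{Step 1: The inequality $J\le\C$.}
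We have
\[
\psi(y)=\max_{0\le b\le2}\big(b-b^2/8-by\big),\qquad R(y)=\max_{\|O\|\le1}\sum_kc_ky_k\tilde b_k(O),
\]
where $\tilde b_k(O)=\sqrt{\kappa/c_k}\;o_k\cdot\Delta_k$. The resulting function is affine in $y$ and concave in $(O,b)$. By the minimax theorem,
\[
J=\max_{\|O\|\le1,\ b\in[0,2]^S}\ \sum_kc_k\Big(b_k-b_k^2/8-\big(b_k-\tilde b_k(O)\big)^+\Big).
\]
Take a maximizer. Multiplying columns by numbers in $[-1,1]$ preserves $\|O\|\le1$, so we may assume $\tilde b_k\ge0$. Since $b\mapsto b-b^2/8$ is $1$-Lipschitz on $[0,2]$, we may replace $b_k$ by $b_k\wedge\tilde b_k$. We then shrink the columns so that $\tilde b_k=b_k$. Lemma \ref{lower} gives $J\le\C$.

\medskip\noindent\textbf{Step 2: A good fixed point.}
Let $\mathcal T:m\mapsto m'$ be the map used in the algorithm. Let $\Phi(y)=1-y^2+2y^2\log y$ on $[0,1]$. We have $\Phi(0)=1$, $\Phi(1)=\Phi'(1)=0$, $\Phi'=4y\log y\in(-2,0]$ and $\Phi''\le4$. It follows that $\Phi\le\psi$ and $\Phi(\zeta)\ge1-2\zeta$.

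Let $y$ minimize on $[0,1]^S$ the function
\[
\mathcal J(y)=\sqrt{1+\zeta}\,R(y)+\sum_kc_k\Phi(y_k\vee\zeta).
\]
Then $\mathcal J(y)\le\sqrt{1+\zeta}\,J$. As $R$ is nondecreasing in each coordinate, we may assume that no $y_k$ lies in $(0,\zeta]$. Put $m^*=y^2$.

If $y_k>\zeta$, small changes of $y_k$ do not alter the range of $\Gamma(y^2)$, and
\[
\partial_{y_k}\mathcal J=2c_ky_k(g_k+2\log y_k),\qquad g_k=\tfrac12\Delta_k^\top G(m^*)\Delta_k>0 .
\]
Minimality forces $y_k<1$ and $m^*_k=e^{-g_k}$. Hence $\mathcal T(m^*)=m^*$. Moreover
\[
\sqrt{1+\zeta}\,R(y)=\Tr\big(G(m^*)\Gamma(m^*)\big)=-4\sum_{y_k>0}c_ky_k^2\log y_k,
\]
so that
\[
\mathcal J(y)=\sum_{y_k>0}c_k(1-y_k^2-2y_k^2\log y_k)+\Phi(\zeta)\sum_{y_k=0}c_k\ \ge\ \Phi(\zeta)\sum_kc_k(1-m^*_k).
\]
Therefore
\begin{equation}\label{loss}
a-2\sum_kc_km^*_k\le\frac{2+\zeta}{1-2\zeta}\,J\le(2+\eps)J .
\end{equation}

\medskip\noindent\textbf{Step 3: Proof of (i) and (ii).}
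For $\Delta$ in the range of $\Gamma$, we have $\Delta^\top\Gamma^{-1/2}\Delta=\sup_z(2\Delta\cdot z-z^\top\Gamma^{1/2}z)$. The matrix square root is monotone, so $\mathcal T$ preserves the coordinatewise order. The iterates started from $\mathbf1$ thus decrease and stay above $m^*$.

Each iteration but the last either sets a positive coordinate to zero, or divides one by more than $1+\zeta$ while keeping it at least $\zeta^2$. This gives the bound on the number of iterations.

At the last iteration, $m/(1+\zeta)\le m'\le m$. So $m$ and $m'$ have the same support $\A$, and on $\mathcal V$
\[
G\Gamma(m')G\succeq(1+\zeta)^{-1}G\Gamma(m)G=\kappa I .
\]
Lemma \ref{upper}, the inequality $m'\ge m^*$ and \eqref{loss} prove (ii). By Proposition \ref{base} we deduce $\Lambda\ge a-(2+\eps)J$. Letting $\eps\to0$ completes (i).

\medskip\noindent\textbf{Step 4: Proof of (iii).}
Take $o_k=\sqrt{c_k}\,\Gamma(\mathbf1)^{-1/2}\Delta_k$, so that $OO^\top$ is a projection. Then $b_k=\Delta_k^\top G_0\Delta_k\le b$ and $\sum_kc_kb_k=R(\mathbf1)$. Lemma \ref{lower} gives $\C\ge(1-b/8)R(\mathbf1)$.

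Let $\alpha=1+b/2$. For $b\le1$ we have $2\log\alpha\ge b-b^2/4\ge\alpha b/2$, that is $\alpha^2e^{-\alpha b/2}\ge1$. So Lemma \ref{upper} applies to $(S,\alpha G_0)$, and
\[
a-\mu=2\sum_kc_k(1-e^{-\alpha b_k/2})\le\alpha R(\mathbf1)\le\frac{1+b/2}{1-b/8}\,\C\le(1+b)\C .
\]

\subsection{Proof of Corollary \ref{approx}}

(i) For $\iota>0$, the derivative of $\Tr(\Gamma(m)+\iota I)^{1/2}$ in $m_k$ is $\frac{c_k}2\Delta_k^\top(\Gamma(m)+\iota I)^{-1/2}\Delta_k$. It is nonincreasing in $m$. Letting $\iota\to0$, we obtain $R(y\vee y')+R(y\wedge y')\le R(y)+R(y')$ on $[0,1]^\K$. Now
\[
J(S)+\frac32\sum_{k\notin S}c_k=\min_{0\le y\le\mathbf1_S}\Big\{R(y)+\sum_{k\in\K}c_k\psi(y_k)\Big\}.
\]
If $y,y'$ are minimizers for $S,S'$, then $y\vee y'$ is feasible for $S\cup S'$ and $y\wedge y'$ for $S\cap S'$. So $J$ is submodular, by the partial minimization argument of \cite{To}.

Each value $J(S)$ is the minimum on a cube of a convex function with polynomially bounded Lipschitz constant. It can therefore be approximated by subgradient descent. Apply Step 2 of the proof of Theorem \ref{algo} to $\ell-a+(2+\eps)J$, with a larger polynomial penalty. Then apply Theorem \ref{affine}(ii) to the resulting set $\hat S$, and use $J\le\C$.

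(ii) In \eqref{rayleigh}, take for $\phi^2$ the centered Gaussian density with variance $v$. This gives
\[
\Lambda(S)\ge\Lambda_v(S):=2\sum_{k\in S}c_ke^{-v\Delta_k^2/2}-\frac\kappa{4v}.
\]
By convexity of the exponential, $1-e^{-z}\le\Phi(y)+y^2z$ for all $y\in[0,1]$. Hence, for every $y\in[0,1]^S$,
\[
a-\sup_v\Lambda_v\le2\sum_kc_k\Phi(y_k)+\inf_v\Big(v\Gamma(y^2)+\frac\kappa{4v}\Big)=2\sum_kc_k\Phi(y_k)+R(y).
\]
So $\sup_v\Lambda_v\ge a-2J\ge a-2\C$.

Values of $\kappa/(4v)$ above $2nM$ make $\Lambda_v$ negative and may be ignored. Rounding $\kappa/(4v)$ up to a multiple of $\eps$ loses at most $\eps$. For each of the remaining values of $v$, the quantity $\Lambda_v(S)-\ell(S)$ is a constant plus a sum of terms involving three consecutive listed strikes. As for scalar quantizers \cite{Br}, it is maximized by dynamic programming, the state being the last two strikes and the number of strikes chosen so far. We return the best listing found.

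\end{document}
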